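# Deep RFM need not collapse: open sets of counterexamples at every Laplace bandwidth

Claude

*Autonomous unpublished manuscript*

## Abstract

Beaglehole, Súkeník, Mondelli and Belkin proposed the average gradient outer product (AGOP) as a mechanism for Deep Neural Collapse (DNC). They proved that a linearized model of the Deep Recursive Feature Machine (Deep RFM) collapses full-rank data at an exponential rate, up to a small error. We show that full rank gives no such guarantee for the algorithm itself. We study ridgeless Deep RFM with the Laplace kernel, differentiated symmetrically at the data points, at an arbitrary bandwidth.

For Gaussian cosine features with a small enough length scale, we construct an open set of balanced datasets, with many classes of three points each, on which a third of the points stay in the wrong cluster. The ratio of within-class to between-class variability remains close to 4/5. This lasts forever at infinite width, and for a depth exponential in the width otherwise. For infinite-width ReLU features and ±1 labels, we construct an open set of imbalanced binary datasets on which a two-point minority class never collapses. Finally, for the same ReLU features and one-hot labels with one point per class, we find the exact bandwidth at which the collapsed simplex loses stability as the number of classes grows.

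## 1 Introduction

Why do the deep layers of a classifier map each class to a single point? Neural collapse (Papyan et al., 2020) is the observation that the features of each class concentrate at their mean, and that these means form a simplex equiangular tight frame (ETF). Its layer-wise version is called Deep Neural Collapse (DNC). Most explanations treat the features as free variables, so they cannot say which datasets collapse.

Beaglehole et al. (2024) gave an explanation that involves the data. They studied Deep RFM, in which each layer fits a kernel predictor, multiplies the data by the square root of its AGOP, and applies random features. They observed DNC on image datasets. Their Theorem 5.3 proves it, up to a small error, for full-rank data. The theorem replaces the predictor kernel by $X^\top X+\lambda_{\rm lin}I$ and the feature kernel by $X^\top X+\lambda_{\rm map}I$, with $\lambda_{\rm lin}$ small. Such approximations are justified for nearly orthogonal points (El Karoui, 2010), whereas collapse brings points together. It is therefore natural to ask whether the guarantee extends to the true kernels, perhaps with a wider bandwidth, a slower rate, or a null set of exceptions.

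In this paper, we show that none of these concessions suffices for the Laplace kernel, the main predictor kernel in their experiments. At every bandwidth, there are open sets of full-rank datasets on which each layer fits all labels exactly and collapse never occurs.

Our first construction uses Gaussian cosine features of small length scale and many classes of three points (Section 4). The features form one tight cluster per class, and the clusters are nearly orthogonal, but a third of the points lie in the wrong cluster at every depth. With the same hyperparameters, orthonormal data collapse exponentially fast.

We then turn to infinite-width ReLU features (Section 5). With ±1 labels, a large majority class can capture one point of a two-point minority class forever. With one-hot labels and one point per class, the ETF itself becomes unstable for many classes once the linear share of the kernel falls below $1/\pi$. This threshold is exact and applies to the Gaussian kernel too.

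## 2 Related work

**Neural collapse.** Beyond free-feature models, collapse has been proved for wide networks trained with weight decay (Jacot et al., 2025). It has also been studied through kernels (Kothapalli and Tirer, 2024) and in deep linear networks (Gawade et al., 2026). In free-feature models, known failures include the merging of minority classes (Fang et al., 2021) and low-rank bias (Súkeník et al., 2024; Garrod et al., 2026). Section 5 exhibits related failures in a data-dependent algorithm with no end-to-end objective.

**AGOP feature learning.** RFM is due to Radhakrishnan et al. (2024), and Deep RFM to Beaglehole et al. (2023). Recent theory covers subspace recovery by one AGOP step (Zhu et al., 2026) and the dynamics of linear RFM (Cheng et al., 2026). Dandi et al. (2026) discuss sample thresholds for Deep RFM. The closest negative result is experimental: Tomàs et al. (2026) find that shallow RFM fails to generalize from symmetric training sets, and recovers when the symmetry is broken. Our examples survive all sufficiently small perturbations. We know of no earlier proof that Deep RFM fails to collapse on an open set.

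**Laplace interpolation.** On a line, the Laplace interpolant between two neighboring points depends only on their labels. This is the Markov property of the Ornstein–Uhlenbeck process, and the simplest case of the screening effect in kriging (Stein, 2002). Both constructions use this classical effect. What is new is that Deep RFM recreates the required geometry at every layer.

## 3 Background and definitions

### 3.1 Notation

There are $N$ samples and $K$ classes. The representation $X_l$ at layer $l$ consists of distinct unit vectors $x_1,\dots,x_N$ in a Hilbert space, and $d_{ij}=\|x_i-x_j\|$. Labels $y_i$ are one-hot vectors $e_c\in\mathbb R^K$, except in Section 5.1. Constants in $O(\cdot)$ depend only on the kernel.

### 3.2 Average gradient outer product

The Laplace kernel of bandwidth $1/\beta$ is $k(x,x')=e^{-\beta\|x-x'\|}$. The ridgeless predictor is $\sum_j\alpha_jk(x_j,\cdot)$, where $\sum_jk(x_i,x_j)\alpha_j=y_i$. Its Jacobian at $x_i$ acts by

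$$J_ix=\sum_{j\ne i}W_{ij}\,\alpha_j\langle x_j-x_i,x\rangle,\qquad W_{ij}=\beta e^{-\beta d_{ij}}/d_{ij}.\tag{1}$$

The term $j=i$ has a cusp, and we assign it its symmetric derivative, zero. The same formula results from smoothing the kernel to $\exp(-\beta\sqrt{\|x-x'\|^2+t^2})$ and letting $t\to0$.

The AGOP is $M=\frac1N\sum_iJ_i^\top J_i$. We write $Zx=(J_1x,\dots,J_Nx)$ and call $J_ix$ the $i$-th *row* of $Zx$. The vectors $M^{1/2}x_a$ and $Zx_a/\sqrt N$ have the same Gram matrix.

### 3.3 Deep RFM

A layer maps $x_a$ to $\Phi(M^{1/2}x_a)$ and normalizes the result (Beaglehole et al., 2024, Algorithm 1). We use two feature maps.

**Cosine features.** At width $D$ and length scale $s$, let $\Phi(z)=\sqrt{2/D}\cos(\Omega z/s+b)$. Here $\Omega$ is standard Gaussian and $b$ is uniform on $[0,2\pi]^D$, both drawn afresh at each layer. At infinite width (Rahimi and Recht, 2007),
$$\langle\Phi(z),\Phi(z')\rangle=e^{-\|z-z'\|^2/(2s^2)}.$$
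Defining $M$ as a sum rather than an average only rescales $s$.

**ReLU features.** At infinite width and without bias, inputs at angle $\theta$ have normalized features with inner product (Cho and Saul, 2009)
$$\kappa(\theta)=\frac{\sin\theta+(\pi-\theta)\cos\theta}{\pi}=1-\frac{\theta^2}2+\frac{\theta^3}{3\pi}+O(\theta^4).$$

### 3.4 Deep Neural Collapse

Let $\Sigma_W$ be the within-class covariance, averaged over samples, and let $\Sigma_B$ be the covariance of the class means. Set $\mathrm{NC1}(X)=\operatorname{tr}\Sigma_W/\operatorname{tr}\Sigma_B$. We say that **DNC1** holds if $\mathrm{NC1}(X_l)\to0$. We say that **DNC2** holds if the cosines between centered class means tend to $-1/(K-1)$.

## 4 Deep RFM can keep a third of the data in the wrong cluster

Let $N=3K$ and $h_*=1/(s\sqrt N)$. Let $\sigma$ be any permutation of the classes without fixed points. Given orthonormal vectors $b_1,\dots,b_{2K}$, define one triple for each class $c$:

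$$x_0^c=b_{2c-1},\qquad x_\pm^c=\cos(h_*)\,b_{2c-1}\pm\sin(h_*)\,b_{2c}.\tag{2}$$

The endpoints $x_\pm^c$ belong to class $c$, and the middle point $x_0^c$ belongs to class $\sigma(c)$. The classes are balanced. We also set
$$k_0=e^{-\sqrt2\beta},\qquad w=\frac{\beta k_0}{\sqrt2\,(1-k_0)}\in\left(0,\tfrac12\right).$$

**Theorem 4.1 (Wrong clusters persist).** *For all $\beta,\varepsilon>0$ there is $s_0>0$ with the following property. Suppose that $s\le s_0$ and $s^{-7}\le N\le e^{1/s}$. Let $X_1$ be any dataset of unit vectors whose Gram matrix is entrywise within $N^{-9}$ of that of (2), with the same labels. Run ridgeless Deep RFM with the Laplace kernel and infinite-width cosine features. Then, for every $l\ge1$, both $X_l$ and $M_l^{1/2}X_l/w$ satisfy the following.*

1. *Inner products are within $\varepsilon$ of $1$ inside a triple, and within $\varepsilon$ of $0$ across triples.*
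2. *$|\mathrm{NC1}-4/5|\le\varepsilon$, and the centered means of classes $c$ and $\sigma(c)$ have cosine at least $2/5-\varepsilon$.*
3. *The nearest-class-mean rule misclassifies all $N/3$ middle points.*

*At width $D$, these conclusions hold for all $l\le L$ with probability at least $1-2LN^2\exp(-DN^{-18}/512)$.*

In input dimension at least $N$, almost all of these datasets have full rank. Thus DNC1 and DNC2 both fail by a constant margin on an open set of full-rank data. At finite width, the depth needed for collapse grows at least exponentially in $D$. The failure depends on the data, as the next statement shows.

**Proposition 4.2.** *With $\beta,s,N$ as above and infinite width, let $X_1$ be orthonormal, with three points per class. Then the centered class means form an ETF at every layer, and $\mathrm{NC1}(X_{l+1})\le(Ch_*)^{2l}$ for $l\ge1$, where $C=C(\beta)$.*

Both proofs are in Appendix A. The theorem rests on three effects.

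First, the endpoints of a nearly straight triple screen its middle label. The $N-3$ gradients evaluated outside the triple see only class $c$, so they send the whole triple to the cluster of that class.

Second, only three gradients see the middle label. They spread the triple over a distance of order $h_*$. At that scale the feature map is almost affine, so the triple stays nearly straight.

Third, the middle point cannot slide out. Let $\xi\in(-1,1)$ be its position between the endpoints, and let $\eta$ be its relative distance from the line through them. The outside gradients keep $\eta$ of order $h_*/s$. The inside gradients then shear the triangle, giving
$$\xi'=\xi-\frac{2(3+\xi^2)}{(1-\xi^2)(1+3\xi^2)}\,\eta^2\xi+o(h_*^2/s^2).$$
This pull toward the center makes the example robust.

## 5 Limits of DNC with ReLU features

### 5.1 A majority class can capture a minority point

We now take two classes with labels $\pm1$. This is equivalent to the $\pm1$ encoding in the experiments of Beaglehole et al. (2024). Set
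$$H_*=\frac12+\frac{\beta}{2\sqrt2\sinh(\sqrt2\beta)}\in\left(\tfrac12,\tfrac34\right),\qquad\theta_*=\frac{\sqrt2}{H_*\sqrt n}.$$

**Theorem 5.1 (A minority class never collapses).** *Let $\beta>0$, $n\ge n_0(\beta)$ and $d\ge3$. Consider ridgeless Deep RFM with the Laplace kernel and infinite-width ReLU features, on $n$ positive points $x_1,\dots,x_n$ and two negative points $x_A,x_B$. There is a nonempty open subset of $(S^{d-1})^{n+2}$ on which all layers are well defined and, for all large $l$, the following hold.*

1. *$\|x_A^l-x_1^l\|=\theta_*(1+O(n^{-1/2}))$ and $\langle x_B^l,x_1^l\rangle=O(1/n)$.*
2. *The variance of the negative class and the squared distance between the class means both equal $\frac12+O(n^{-1/2})$.*
3. *The diameter of the positive class lies between $c_1(1-\theta_*)^l$ and $c_2(1-\theta_*/5)^l$, where $c_1,c_2>0$ depend on the dataset.*

The data consist of a short arc of positive points, one negative point further along the same great circle, and one negative point orthogonal to that circle. The minority class stays as spread out as the classes are far apart. Since it has only two points, the sample-weighted metric NC1 stays of order $1/n$.

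The proof is in Appendix B. Screening makes the predictor flat along the arc, so only $O(1)$ gradients act to separate $x_A$ from it. The $n-2$ interior gradients agree and create one dominant AGOP direction. After normalization, $x_A$ returns to a distance of order $n^{-1/2}$ from the arc. A second-order calculation shows that the arc keeps shrinking and straightening, which sustains the screening.

### 5.2 The stability threshold of the simplex

Suppose that within-class collapse is granted, so that each class is one point with a one-hot label. Consider $k(x,x')=e^{-\beta\|x-x'\|^p}$ with $p\in\{1,2\}$. Write $k=\psi(\langle x,x'\rangle)$ on the sphere, and define the *linear share*
$$\vartheta=\frac{(1-1/\pi)\,\psi'(1/\pi)}{1-\psi(1/\pi)}=\frac p2\cdot\frac t{e^t-1}\in(0,1),\qquad t=\beta(2-2/\pi)^{p/2}.$$
Let $G_*$ be the Gram matrix of the ReLU features of an ETF with $K$ vertices.

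**Theorem 5.2 (Sharp threshold).** *With infinite-width ReLU features, $G_*$ is a fixed point of the ridgeless layer map on Gram matrices for all large $K$. The derivative there has eigenvalues*
$$0,\qquad\frac{\pi}{2(\pi-1)}+O(1/K),\qquad\frac{\pi(1-\vartheta)}{\pi-1}+O(1/K),$$
*with multiplicities $1$, $K-1$ and $K(K-3)/2$. If $\vartheta>1/\pi$, then $G_*$ is locally attracting for large $K$. If $\vartheta<1/\pi$, then for large $K$ it has a neighborhood that almost every orbit starting there leaves.*

The threshold is $\beta\approx0.72$ for the Laplace kernel and $\beta\approx1.45$ for the Gaussian kernel. On the stable side, no bandwidth brings the limiting spectral radius below $\pi/(2\pi-2)\approx0.73$. The proof is in Appendix C.

## 6 Conclusion

Full rank and exact interpolation do not guarantee DNC in Deep RFM at any Laplace bandwidth, even after removing a null set of datasets. A guarantee covering our settings must restrict the local geometry of the data.

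Our datasets are constructed, and they contradict neither the linearized theorem nor the experiments of Beaglehole et al. (2024). Their cosine experiments use Laplacian Fourier features, which Theorem 4.1 does not cover. We leave open whether DNC1 can fail on an open set of balanced data with ReLU features and a wide kernel.

## A Proofs for cosine features

In this appendix, $o(\cdot)$ refers to $s\to0$, uniformly in $N$ and in the configuration. Put $\eta_*=h_*/s=\sqrt N\,h_*^2$. Since $N\ge s^{-7}$, we have $\eta_*\le s^{3/2}$. Hence

$$\eta_*^2=o(h_*),\qquad h_*=o(\eta_*),\qquad h_*\ge N^{-1/2}.\tag{3}$$

Write a triple as $x_\pm=m\pm hu$ and $x_0=m+\xi hu+\nu$, where $\|u\|=1$, $\nu\perp u$ and $\|\nu\|=\eta h$. Then $m\perp u$, and

$$h=\frac{d_{-+}}2,\qquad\xi=\frac{d_{0-}^2-d_{0+}^2}{4h^2},\qquad\eta^2=\frac{d_{0-}^2+d_{0+}^2}{2h^2}-1-\xi^2.\tag{4}$$

Call a configuration *admissible* if inner products across triples are at most $N^{-9}$ in absolute value, and every triple satisfies
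$$h\in[h_*/2,2h_*],\qquad|\xi|\le\tfrac12,\qquad\eta\le\eta_*.$$

**Lemma A.1 (One layer).** *Apply an infinite-width layer to an admissible configuration, and allow an error of $N^{-9}/2$ in each off-diagonal entry of the new Gram matrix. Then inner products across triples are again at most $N^{-9}$ in absolute value. Each triple satisfies*
$$h'=h_*(R+o(1)),\qquad\eta'=\frac{w(1-\xi^2)}{2R}\frac{h^2}{h_*^2}\,\eta_*+o(\eta_*),\qquad\xi'=\xi-\Gamma\eta^2\xi+o(\eta_*^2),$$
*where*
$$R=\frac{\sqrt{1+3\xi^2}}{1-\xi^2},\qquad\Gamma=\frac{2(3+\xi^2)}{(1-\xi^2)(1+3\xi^2)}.$$
*Moreover, points $x_a,x_b$ in triples $c,c'$ satisfy $\langle x_a,Mx_b\rangle=w^2\mathbf 1_{c=c'}+o(1)$.*

*Proof.* In Steps 1–4 we assume that different triples are exactly orthogonal. For a given triple, put $(t_-,t_0,t_+)=(-1,\xi,1)$, $P=1/(1+\xi)$ and $Q=1/(1-\xi)$.

**Step 1: the coefficients.** Let $\bar\alpha=\sum_j\alpha_j$, and let $B$ be the $3\times3$ matrix $(k_{ij}-k_0)$ of triple $c$. The interpolation equations on this triple are
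$$\sum_jB_{ij}\alpha_j=y_i-k_0\bar\alpha.$$
By (3), $k_{ij}=1-\beta h|t_i-t_j|+O(h^2)$. In a system $B\lambda=r$, keep the first equation and take differences of consecutive equations. This gives
$$\left[\begin{pmatrix}1&1&1\\-1&1&1\\-1&-1&1\end{pmatrix}+O(h)\right]\lambda=\begin{pmatrix}r_-/(1-k_0)\\P(r_0-r_-)/(\beta h)\\Q(r_+-r_0)/(\beta h)\end{pmatrix}.$$
The constant matrix is invertible, so $\|B^{-1}\|=O(1/h)$. In particular,
$$\mu:=B^{-1}(1,1,1)^\top=\frac{(1,0,1)^\top}{2(1-k_0)}+O(h),$$
$$\lambda:=B^{-1}(0,1,0)^\top=\frac{(-P,\,P+Q,\,-Q)^\top}{2\beta h}+O(1).$$
As $B$ is symmetric, $\sum_j\lambda_j=\mu_0=O(h)$.

With $\Delta=e_{\sigma(c)}-e_c$, we have $\alpha_j=\lambda_j\Delta+\mu_j(e_c-k_0\bar\alpha)$. Sum this over all $N$ points. Since $\sigma$ is a permutation, $\bar\alpha$ times a scalar of order $K$ equals a vector with $O(1)$ entries. Hence $\|\bar\alpha\|=O(K^{-1/2})$, and

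$$\alpha_j=\lambda_j\Delta+O(1),\qquad q_c:=\sum_{j\in\text{triple }c}\alpha_j=\frac{e_c}{1-k_0}+o(1).\tag{5}$$

The endpoints share a label, so $\sum_j(k_{+j}-k_{-j})\alpha_j=0$, with the sum over the triple. For $j=\pm$, the coefficient is exactly $t_j(1-e^{-2\beta h})$. For $j=0$, it is
$$2e^{-\beta h}\sinh(\beta h\xi)+O(h\eta^2)=\xi(1-e^{-2\beta h})+O(h^3+h\eta^2).$$
Since $\alpha_0=O(1/h)$, we obtain the screening estimate

$$\sum_jt_j\alpha_j=O(h+\eta^2/h)=o(1).\tag{6}$$

**Step 2: rows outside the triple.** Let $W_0=\beta k_0/\sqrt2$. If $x$ lies in the span of triple $c$ and $i$ is outside the triple, then (1) gives $J_ix=W_0\sum_j\alpha_j\langle x_j,x\rangle$, with the sum over the triple. Expanding $\|x_0\|^2=1$, we find
$$\langle x_j,hu\rangle=h^2t_j,\qquad\langle x_\pm,\nu\rangle=\tfrac12(1-\xi^2-\eta^2)h^2,\qquad\langle x_0,\nu\rangle=\langle x_\pm,\nu\rangle+\eta^2h^2.$$
By (3), (5) and (6), for $x_a$ in the triple,

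$$J_i(hu)=o(h^2),\qquad J_i\nu=\tfrac w2(1-\xi^2)h^2e_c+o(h^2),\qquad J_ix_a=we_c+o(1).\tag{7}$$

**Step 3: rows inside the triple.** Put $f_{ij}=(x_j-x_i)/d_{ij}$. For $i$ in the triple and $x$ in its span,
$$J_ix=\sum_{j\ne i}\beta k_{ij}\alpha_j\langle f_{ij},x\rangle-W_0(\bar\alpha-q_c)\langle x_i,x\rangle,$$
again with the sum over the triple. At $x=hu$ and $x=\nu$, the last term is $O(h^2)$. Up to factors $1+O(\eta^2)$,
$$\langle f_{ij},hu\rangle=h\operatorname{sign}(t_j-t_i),\qquad\langle f_{-0},\nu\rangle=P\eta^2h,\qquad\langle f_{+0},\nu\rangle=Q\eta^2h.$$
Also $\langle f_{-+},\nu\rangle=0$. For $i=-,0,+$ in this order, (5) yields

$$\begin{aligned}J_i(hu)&=\tfrac12\big(P,\ P-Q,\ -Q\big)_i\,\Delta+O(h),\\ J_i\nu&=\tfrac12\eta^2\big(P(P+Q),\ P^2+Q^2,\ Q(P+Q)\big)_i\,\Delta+o(\eta_*^2).\end{aligned}\tag{8}$$

Moreover $J_ix_a=O(1)$, because $\langle f_{ij},x_a\rangle=O(h)$. Together with (7), this proves the claim about $M$.

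**Step 4: the new triangle.** Let $U=Z(hu)$ and $V=Z\nu$. Using (7), (8), $\|\Delta\|^2=2$ and $\sqrt N h^2=O(\eta_*)$, we get
$$\|U\|^2=P^2-PQ+Q^2+o(1)=R^2+o(1),$$
$$\langle U,V\rangle=\eta^2(P^3-Q^3)+o(\eta_*^2),\qquad\|V\|=\tfrac w2(1-\xi^2)\sqrt N\,h^2+o(\eta_*).$$
The triangle $(Zx_-,Zx_0,Zx_+)$ has half-base $\|U\|$. Its position parameter is $\xi+\langle U,V\rangle/\|U\|^2$, and its relative height is $\|V\|/\|U\|+O(\eta_*^2)$. Direct substitution gives $(P^3-Q^3)/R^2=-\Gamma\xi$.

**Step 5: removing exact orthogonality.** Deleting the inner products across triples gives another valid Gram matrix. Its kernel matrix is $k_0\mathbf 1\mathbf 1^\top+\bigoplus_cB_c$. Each $B_c$ is positive semidefinite, as one sees by testing the kernel matrix of two orthogonal copies of the triple on vectors $(v,-v)$. The inverse kernel matrix therefore has norm $O(1/h_*)=O(\sqrt N)$.

Restoring the deleted entries changes the kernel matrix by $O(N^{-8})$ in norm, and hence each $\alpha_j$ by $O(N^{-7})$. By (1), $\langle Zx_a,Zx_b\rangle$ is a sum of at most $N^3$ terms
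$$W_{ij}W_{ij'}\langle\alpha_j,\alpha_{j'}\rangle\langle x_j-x_i,x_a\rangle\langle x_{j'}-x_i,x_b\rangle.$$
Here $W_{ij}$ and $\alpha_j$ are $O(\sqrt N)$, and the weights and inner products change by $O(N^{-9})$. So the sum changes by $O(N^{-2})=o(\eta_*^2)$. By (4), this is absorbed in the errors of Step 4.

**Step 6: the feature map.** Up to isometry, $M^{1/2}x/s=h_*Zx$. A distance $r$ between these vectors becomes a squared feature distance $2-2e^{-r^2/2}=r^2(1+O(r^2))$. By (4), the feature map and the allowed error change $\xi$ and $\eta^2$ by $O(h_*^2+N^{-8})=o(\eta_*^2)$. The new half-base is $h_*(R+o(1))$.

Across triples, the claim about $M$ gives $r\ge w/s$. The inner product of the features is then at most $e^{-w^2/(2s^2)}$. This is at most $N^{-9}/2$ for small $s$, because $N\le e^{1/s}$. ∎

**Proof of Theorem 4.1.** For $|\xi|\le\frac12$ we have $1\le R\le1.77$ and $3\le\Gamma\le9$. Since $w<\frac12$, Lemma A.1 gives, for small $s$,
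$$h'\in[h_*/2,2h_*],\qquad w\eta_*/20\le\eta'\le\eta_*.$$
By (4), the input is admissible with $\xi=o(1)$. The second layer is therefore admissible too. From then on $\eta\ge w\eta_*/20$, so
$$|\xi'|\le\tfrac12\big(1-3(w\eta_*/20)^2\big)+o(\eta_*^2)\le\tfrac12.$$
By induction every layer is admissible. With the claim about $M$, this proves item 1.

The quantities in items 2 and 3 are functions of averages of Gram entries. Up to $o(1)$, we may thus place triple $c$ at a point $p_c$, with the $p_c$ orthonormal. The class means are then $\mu_c=(2p_c+p_{\sigma^{-1}(c)})/3$, of squared norm $5/9$. Hence
$$\operatorname{tr}\Sigma_W=\tfrac49,\qquad\operatorname{tr}\Sigma_B=\tfrac59-\tfrac1K,\qquad\langle\mu_c,\mu_{\sigma(c)}\rangle\ge\tfrac29.$$
This gives item 2. The point $p_c$ has inner product $2/3$ with $\mu_c$ and at most $1/3$ with every other mean, which gives item 3.

At width $D$, condition on the earlier layers. Each unnormalized Gram entry is an average of $D$ independent variables in $[-2,2]$. By Hoeffding's inequality, all entries are within $N^{-9}/8$ of their means, except with probability at most $2N^2\exp(-DN^{-18}/512)$. After normalization the errors are at most $N^{-9}/2$, as Lemma A.1 allows. A union bound over layers completes the proof. ∎

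**Proof of Proposition 4.2.** By symmetry, each layer has one within-class distance $\delta$ and one between-class distance $\delta_b$, so the centered means form an ETF. Suppose that $0<\delta\le\delta_b$ and $1\le\delta_b\le\sqrt2$, as holds initially. Let subscripts $\mathrm w$ and $\mathrm b$ denote within-class and between-class values of $k$, $W$ and the inner product $g$.

For $a$ in class $c$, solving the interpolation equations gives
$$\alpha_a=\frac{e_c}{1+2k_{\mathrm w}-3k_{\mathrm b}}+O(1/K)\mathbf 1.$$
The second term is the same for all $a$, the denominator lies in $[1-e^{-\beta},3]$, and $0<\|\bar\alpha\|=O(K^{-1/2})$.

If $a,b$ share a class, only rows $a$ and $b$ of $Z(x_a-x_b)$ can be nonzero. They equal
$$\mp\tfrac12\delta^2\big(3(W_{\mathrm w}-W_{\mathrm b})\alpha_a+W_{\mathrm b}\bar\alpha\big)=O(\delta).$$
This vector is nonzero initially and whenever $\delta$ is small. Thus $0<\delta'\le Ch_*\delta$.

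If $a,b$ lie in different classes, then $N-6$ rows equal $W_{\mathrm b}(1+2g_{\mathrm w}-3g_{\mathrm b})(\alpha_a-\alpha_b)$, whose norm is bounded below. Thus $1\le\delta_b'\le\sqrt2$ for small $s$. Induction gives the claim. ∎

## B Proof of Theorem 5.1

We describe the positive class by
$$\frac{x_j}{\langle x_j,x_1\rangle}=x_1+\delta(t_ju+\nu_j).$$
Here $u\perp x_1$ is a unit vector, $\nu_j\perp x_1,u$, and $t_1=0$, $t_n=1$, $\nu_1=\nu_n=0$. We call $\delta$ the *length* and $\tau=\max_j\|\nu_j\|$ the *thickness*. The *frame* is $(x_1,u,x_A,x_B)$. Define
$$r=\|x_A-x_1\|,\qquad f=\frac{x_A-x_1}r,\qquad c=\langle f,u\rangle,\qquad\omega=1-c^2,$$
$$\chi=\max\{|\langle x_B,x_1\rangle|,|\langle x_B,u\rangle|,|\langle x_B,f\rangle|\},\qquad\epsilon=r+\omega.$$
A frame is *regular* if $c>0$, $0<r\le\epsilon_0$, $\omega\le\epsilon_0$ and $\chi\le\epsilon_0r$. We choose $\epsilon_0=\epsilon_0(\beta)$ small, then $n$ large, and finally $\delta$ and $\tau$ small. The labels are scalar, so we treat each $J_i$ as a vector.

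Let $(\alpha_0,\alpha_A,\alpha_B)$ be the coefficients that interpolate $(1,-1,-1)$ at the three points $(x_1,x_A,x_B)$. Set
$$E=\sum_{j\in\{A,B\}}W_{1j}\alpha_j(x_j-x_1),\qquad H=E-\langle E,u\rangle u,\qquad a=\tfrac12\big(\beta\alpha_0+\langle E,u\rangle\big).$$

**Lemma B.1 (Screening).** *Fix $n$ and $r_0>0$. As $\delta,\tau\to0$, the gradients converge to*
$$J_1^\circ=H+au,\qquad J_j^\circ=H\quad(1<j<n),\qquad J_n^\circ=E-au,$$
*and to the gradients $J_A^\circ,J_B^\circ$ of the three-point interpolant. The convergence is uniform over regular frames with $r\ge r_0$ and gaps $t_{j+1}-t_j\ge1/(2n)$.*

*Proof.* Keep the interpolation equations at $x_1,x_A,x_B$. For $2\le j\le n$, subtract the equation at $x_1$ from that at $x_j$ and divide by $\delta$. Since $x_j=x_1+\delta(t_ju+o(1))$, the coefficients of this square system converge uniformly.

The limit system says that $(\sum_{j=1}^n\alpha_j,\alpha_A,\alpha_B)$ solves the three-point problem, and that
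$$t\mapsto t\langle E,u\rangle-\beta\sum_{j=1}^n\alpha_j|t-t_j|$$
takes the same value at every $t_j$. This function is linear between the nodes, so it is constant on $[0,1]$. Hence $\alpha_j=0$ for $1<j<n$, while $\beta\alpha_1=a$ and $\beta\alpha_n=a-\langle E,u\rangle$.

The solution is unique, so the limit matrix is invertible. By compactness of the parameters, the solutions converge uniformly. Substitute them into (1), using $(x_j-x_i)/d_{ij}\to\operatorname{sign}(t_j-t_i)\,u$. ∎

For unit $z$, realize the ReLU features as $\Phi(z)=\sqrt2\max(\langle\Omega,z\rangle,0)$ in $L^2$ of a standard Gaussian vector $\Omega$. The derivative
$$D\Phi_zv=\sqrt2\,\mathbf 1_{\langle\Omega,z\rangle>0}\langle\Omega,v\rangle$$
is an isometry, by the symmetry $\Omega\mapsto-\Omega$. The first-order remainder is bounded by $\sqrt2|\langle\Omega,v\rangle|$. In the plane spanned by $z$ and $v$, it vanishes outside two wedges of angle $O(\|v\|)$. Thus, for small $v$,

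$$\|\Phi(z+v)-\Phi(z)-D\Phi_zv\|=O(\|v\|^{3/2}).\tag{9}$$

For $v\perp z$ and a unit vector $z'$ at angle $\theta$ from $z$, differentiating $\kappa$ gives

$$\langle D\Phi_zv,\Phi(z')\rangle=(1-\theta/\pi)\langle v,z'\rangle.\tag{10}$$

Let $Z^\circ$ have rows $J_i^\circ$, and let $T(x)=\Phi(Z^\circ x/\|Z^\circ x\|)$. Write $T'$ for its derivative at $x_1$ and put $\Lambda=\|T'u\|$. The *limit layer* sends the frame to $(T(x_1),T'u/\Lambda,T(x_A),T(x_B))$.

**Lemma B.2 (The limit layer).** *For a regular frame, the new frame has $c'>0$ and satisfies*

$$\begin{gathered}r'=\theta_*\big(1+O(\epsilon+n^{-1/2})\big),\qquad\omega'=\frac{4r'}{3\pi}+O(\epsilon^2+1/n),\qquad\chi'=O(1/n),\\ \frac{\Lambda r}{r'}=1-\Big(\frac1{H_*}-\frac12\Big)\omega+\frac{r'}{3\pi}+O(\epsilon^2+1/n).\end{gathered}\tag{11}$$

*Moreover, $\|T'\nu\|\le\Lambda\|\nu\|/4$ for all $\nu\perp x_1,u$.*

*Proof.* **Step 1: the gradients.** We have $k_{1A}=e^{-\beta r}$, $k_{1B}=k_0+O(r)$ and $k_{AB}-k_{1B}=O(r^2)$. Take the difference and the average of the first two interpolation equations. Use the unknowns $r(\alpha_0-\alpha_A)$, $q=\alpha_0+\alpha_A$ and $\alpha_B$. The resulting system is within $O(r)$ of
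$$\beta r(\alpha_0-\alpha_A)=2,\qquad q+k_0\alpha_B=0,\qquad k_0q+\alpha_B=-1.$$
Therefore $q=O(1)$ and
$$\beta\alpha_0=\frac1r+O(1),\qquad\beta\alpha_A=-\frac1r+O(1),\qquad\alpha_B=-\frac1{1-k_0^2}+O(r).$$
Put $F=\beta k_0/(\sqrt2(1-k_0^2))=H_*-\frac12$. By (1), both $E$ and $J_A^\circ$ have the form
$$-\big(1/r+O(1)\big)f+\big(F+O(r)\big)(x_1-x_B),$$
and $J_B^\circ=O(1)f+O(1)(x_1-x_B)$. All error terms here are scalars.

Now $\langle f,x_1\rangle=-r/2$ and $c=1-\omega/2+O(\omega^2)$. The inner products of $x_1-x_B$ with $u$ and $f$ are $O(r)$. It follows that $ra=O(\epsilon)$ and $H_0:=\langle H,x_1\rangle=H_*+O(r)$. The rows take the following values.

| Row | at $x_1$ | at $ru$ | at $r(f-u)$ | at $x_B$ |
|---|---|---|---|---|
| $1<j<n$ (all equal) | $H_0$ | $0$ | $-\omega+O(\epsilon^2)$ | $-F+O(\epsilon_0)$ |
| $n$ and $A$ | $H_*+O(r)$ | $-1+O(\epsilon)$ | $-\omega/2+O(\epsilon^2)$ | $O(1)$ |
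| $1$ and $B$ | $O(1)$ | $O(\epsilon)$ | $O(\epsilon)$ | $O(1)$ |

**Step 2: normalization.** Let $Z_0=Z^\circ x_1$ and $U=Z^\circ(ru)$. Put $\rho=-\langle H,rf\rangle/H_0=\omega/H_*+O(\epsilon^2)$. Then
$$Z^\circ x_A=(1-\rho)(Z_0+V),\qquad V=\frac{Z^\circ(rf)+\rho Z_0}{1-\rho}.$$
Both $U$ and $V$ vanish in the rows $1<j<n$, and both are $O(\epsilon)$ in rows $1$ and $B$. In rows $n$ and $A$,
$$V_i=\frac{U_i+\omega/2+O(\epsilon^2)}{1-\rho}.$$
Hence $\|U\|=\sqrt2+O(\epsilon)$, $\|U-V\|=O(\epsilon)$, and

$$\frac{\|V\|}{\|U\|}=1+\Big(\frac1{H_*}-\frac12\Big)\omega+O(\epsilon^2).\tag{12}$$

Also $\|Z_0\|=\sqrt nH_0(1+O(1/n))$, while $\langle U,Z_0\rangle$ and $\langle V,Z_0\rangle$ are $O(1)$. Projecting $U$ and $V$ orthogonally to $Z_0$ therefore changes their norms by $O(1/n)$. The projections make an angle $\varphi=O(\epsilon)$ with each other. If $\theta$ is the angle between $Z_0$ and $Z^\circ x_A$, then

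$$\theta=\frac{\|V\|}{\|Z_0\|}\big(1+O(1/n)\big),\qquad\Lambda r=\frac{\|U\|}{\|Z_0\|}\big(1+O(1/n)\big).\tag{13}$$

For $\epsilon_0$ small relative to $F$, the last column of the table shows that $Z^\circ x_B$ makes an angle $O(n^{-1/2})$ with $-Z_0$.

**Step 3: the feature map.** The expansion of $\kappa$ and (10) give
$$r'=\theta\Big(1-\frac\theta{3\pi}+O(\theta^2)\Big),$$
$$c'=\frac{(1-\theta/\pi)\sin\theta\cos\varphi}{r'}=1-\frac{2\theta}{3\pi}+O(\theta^2+\epsilon^2).$$
Near the antipode, $\kappa(\pi-t)=O(t^3)$ and $\kappa'(\pi-t)=O(t^2)$. These bounds, (10) and the mean value theorem give $\chi'=O(1/n)$. With (12) and (13), this proves (11).

**Step 4: transverse directions.** If $\nu\perp x_1,u$, then $|\langle f,\nu\rangle|\le\sqrt\omega\,\|\nu\|$. So every row of $Z^\circ\nu$ is $O(\sqrt\epsilon\,\|\nu\|/r)$. Subtracting $(\langle H,\nu\rangle/H_0)Z_0$ leaves at most four nonzero rows, each of that size. Hence $\|T'\nu\|=O(\sqrt\epsilon)\,\Lambda\|\nu\|$, which suffices for small $\epsilon_0$. ∎

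**Lemma B.3 (The true layer).** *Under the conditions of Lemma B.1, there are $\delta_0,C_1>0$, depending on $\beta,n,r_0$, with the following property. If $\delta,\tau\le\delta_0$, then the true layer satisfies $c'>0$ and (11), with $\Lambda$ replaced by $\delta'/\delta$. Moreover,*

$$\max\Big\{\tau',\ \max_j|t_j'-t_j|\Big\}\le\frac\tau2+C_1\sqrt\delta.\tag{14}$$

*Proof.* Here constants may depend on $n$ and $r_0$. The true map $x\mapsto\Phi(Zx/\|Zx\|)$ is invariant under positive scaling of $x$. Let $S$ be its derivative at $x_1$. By (9),
$$x_j'=x_1'+\delta(t_jSu+S\nu_j)+O(\delta^{3/2}).$$
Dividing by $\langle x_j',x_1'\rangle=1+O(\delta^2)$ preserves this expansion. Taking $j=n$ gives $\delta'u'=\delta Su+O(\delta^{3/2})$.

By Lemma B.1, $Z-Z^\circ$ and $S-T'$ tend to zero uniformly. So the new frame and $\delta'/\delta$ approach their values under the limit layer. For small $\delta_0$, the differences are absorbed in the errors of (11). Finally,
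$$t_j'u'+\nu_j'=t_ju'+\frac{S\nu_j}{\|Su\|}+O(\sqrt\delta),$$
and $\|S\nu_j\|/\|Su\|\le\tau/2$ by Lemma B.2. This proves (14). ∎

**Proof of Theorem 5.1.** Consider the datasets satisfying the strict inequalities
$$\epsilon_0/4<r<\epsilon_0,\quad\omega<\epsilon_0,\quad c>0,\quad\chi<\epsilon_0r,\quad t_{j+1}-t_j>1/n,\quad0<\delta<\delta_1,\quad\tau<\delta_1,$$
where $\delta_1$ is chosen below. This set is open. To see that it is nonempty, take
$$x_j\propto\Big(1,\ \frac{\delta(j-1)}{n-1},\ 0\Big),\qquad x_A=\Big(\cos\frac{\epsilon_0}2,\ \sin\frac{\epsilon_0}2,\ 0\Big),\qquad x_B=(0,0,1).$$

Put $r_0=\min(\epsilon_0/4,\theta_*/2)$. As long as Lemma B.3 applies, (11) gives
$$\epsilon'=O(\epsilon^2+n^{-1/2})\le\epsilon/4+O(n^{-1/2}),\qquad r'\ge r_0,\qquad\chi'\le\epsilon_0r'.$$
So the frame stays regular. After $l_0=O(\log n)$ layers, and at all later layers, (11) gives
$$r=\theta_*\big(1+O(n^{-1/2})\big),\qquad\omega=\frac{4\theta_*}{3\pi}+O(1/n),$$

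$$\frac{\delta'/r'}{\delta/r}=1-\frac{4/H_*-3}{3\pi}\,\theta_*+O(1/n)\in\Big[1-\theta_*,\ 1-\frac{\theta_*}5\Big].\tag{15}$$

The inclusion uses $7/3<4/H_*-3<5$.

During the first $l_0$ layers, the length grows by a factor bounded in terms of $\beta$ and $n$. Afterwards it decays geometrically, by (15). With (14), the sums over all layers of $\sqrt\delta$, of $\tau$ and of $|t_j'-t_j|$ are each at most $C(\beta,n)\sqrt{\delta_1}$.

For small $\delta_1$, it follows that $\delta,\tau\le\delta_0$ and that the gaps stay above $1/(2n)$. By induction, Lemma B.3 applies at every layer. In particular, the points remain distinct and all layers are defined.

Item 1 now follows from (11), and item 3 from (15). For large $l$, the positive class and $x_A$ lie within $O(n^{-1/2})$ of $x_1$, while $\|x_B-x_1\|^2=2+O(1/n)$. This gives item 2. ∎

## C Proof of Theorem 5.2

**The layer map.** For both kernels, (1) holds with $W_{ij}=\psi'(G_{ij})$ for $i\ne j$, where $G$ is the Gram matrix. Set $W_{ii}=0$, and let $\mathcal K$ be the kernel matrix. The labels form the identity matrix, so the Gram matrix of the $\alpha_j$ is $A=\mathcal K^{-2}$. Expanding (1) shows that the Gram matrix of the $Zx_a$ is

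$$\tilde G=GSG,\qquad S=A\circ(W^2)-W\circ(AW+WA)+\operatorname{diag}(WAW).\tag{16}$$

Here $\circ$ is the entrywise product. We have $S\mathbf 1=0$, because (1) involves only the differences $x_j-x_i$.

Write $G_*=(1-g)I+g\mathbf 1\mathbf 1^\top$, where $g=1/\pi+O(1/K)$. Put $k=\psi(g)$, $k'=\psi'(g)$ and $\Pi=I-\mathbf 1\mathbf 1^\top/K$. At $G_*$, the matrix $\mathcal K^{-1}$ acts as $1/(1-k)$ on $\mathbf 1^\perp$ and as $O(1/K)$ on $\mathbf 1$. Also
$$W^2=k'^2\big(I+(K-2)\mathbf 1\mathbf 1^\top\big).$$
By symmetry $S=m\Pi$, and the diagonal of (16) gives
$$m=\frac{Kk'^2}{(1-k)^2}+O(1).$$
Thus $\tilde G=(1-g)^2m\Pi$ is the Gram matrix of an ETF, and $G_*$ is fixed.

The layer map is smooth near $G_*$ and commutes with permutations of the classes. We use the standard decomposition of symmetric matrices with zero diagonal into three orthogonal, pairwise non-isomorphic, absolutely irreducible representations of the symmetric group. By Schur's lemma, the derivative is a scalar on each. Dots denote derivatives in a direction $E$. At the ETF, the derivative of the ReLU kernel with respect to the cosine is $\frac12+O(1/K)$.

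**Constant off-diagonal entries (dimension $1$).** Every nearby matrix with constant off-diagonal entries is mapped to $G_*$. The eigenvalue is $0$.

**Zero row sums (dimension $K(K-3)/2$).** Here $\dot A=-2k'(1-k)^{-3}E$. The derivatives of $W$, $W^2$, $AW$ and $WAW$ are $O(1)$ multiples of $E$. Hence (16) gives
$$\dot S=\Big(-\frac{2k'}{1-k}+O(1/K)\Big)mE,\qquad\dot{\tilde G}=2(1-g)mE+(1-g)^2\dot S.$$
The diagonal does not move. After normalizing and applying the ReLU kernel, the eigenvalue is
$$\frac1{1-g}-\frac{k'}{1-k}+O(1/K)=\frac{\pi(1-\vartheta)}{\pi-1}+O(1/K).$$

**Entries $E_{ab}=v_a+v_b$ with $v\perp\mathbf 1$ (dimension $K-1$).** Take $v=e_1-e_2$, so that $E=v\mathbf 1^\top+\mathbf 1v^\top-2\operatorname{diag}(v)$. Since $\mathcal K^{-1}\mathbf 1=O(1/K)\mathbf 1$, we have $\|\dot A\|=O(1)$. The rows of $W$ and $\dot W$ have norm $O(\sqrt K)$. By (16), the diagonal entries of $\dot S$ are $O(K)$.

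Symmetric matrices that annihilate $\mathbf 1$ contain just one copy of this representation, so $\dot S=c\,\Pi\operatorname{diag}(v)\Pi$. The diagonal bound gives $c=O(K)$. The off-diagonal entries of $\dot S$ are therefore $O(1)$. Now
$$\dot{\tilde G}=(1-g)m(E\Pi+\Pi E)+(1-g)^2\dot S.$$
Its $(1,3)$ entry is $(1-g)m+O(1)$, and its diagonal entries are $O(K)$. The unperturbed cosines equal $-1/(K-1)$, so the change in normalization contributes only $O(1/K)$. Since $E_{13}=1$, the eigenvalue is
$$\frac1{2(1-g)}+O(1/K)=\frac\pi{2(\pi-1)}+O(1/K).$$

**Stability.** If $\vartheta>1/\pi$ and $K$ is large, all eigenvalues lie in $[0,1)$, so $G_*$ is attracting.

If $\vartheta<1/\pi$, the subspace with zero row sums is expanded and its orthogonal complement is contracted. Consider two orbits that stay in a small enough ball around $G_*$. If the expanding component of their difference exceeded the contracting one in norm, this would persist, and the difference would grow without bound. The initial points whose orbits never leave the ball therefore lie on a Lipschitz graph over the contracting subspace. Such a graph has measure zero. ∎
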